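# A SHORT PROOF OF THE ORACLE POLYNOMIAL BOUND FOR MAXIMIZING THE INTERSECTION VOLUME OF CONVEX POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ full dimensional rational convex polytopes in $\mathbb{R}^d$, we wish to translate them so that their intersection has maximum volume. Fukuda and Uno showed that an ellipsoid method solves this problem to within $\epsilon$ by polynomially many calls to an oracle for the volume and its gradient. Most of their proof serves to obtain a subgradient where the gradient does not exist. We give a short proof in which such points are never visited: each query is rounded to a fixed grid that misses them for an arithmetic reason. The algorithm is deterministic and accepts both H-polytopes and V-polytopes. For $\epsilon$ at most the optimal value $f_{\max}$, it makes $O(n^2\log(2nf_{\max}/\epsilon))$ oracle calls, where $n=d(k-1)$.

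**Key words:** polytope, volume, ellipsoid method, oracle polynomial time, degeneracy

**Mathematics Subject Classification:** 52B55, 65K05, 90C25

## 1 Introduction

Take several convex polytopes, hold one of them still, and slide the others. The *intersection maximization problem* asks for translations that give the common part the largest volume.

Two copies of the unit square already show the difficulty. If one copy is moved by $(\alpha,\beta)\in[-1,1]^2$, the common area is $(1-|\alpha|)(1-|\beta|)$. This function is not concave, although its square root is. It has no gradient on the coordinate axes, where two edges with the same outer normal lie on one line. The center of the domain, the first point an ellipsoid method would examine, lies on both axes.

For two convex polygons, de Berg et al. [4] gave a near-linear time algorithm, and Chan and Hair [5] a randomized linear time algorithm. For higher fixed dimensions, see [1]. When the dimension is part of the input, computing a volume is #P-hard [7], so it is natural to leave this task to an oracle. Fukuda and Uno [9, Theorem 5.1] proved that polynomially many calls to an oracle for the volume and its gradient suffice to come within $\epsilon$ of the optimum. To handle points without a gradient, they compare face lattices, triangulate the intersection, divide the domain into regions on which the volume is a polynomial, and enter one of these regions by an infinitesimal perturbation.

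One can also obtain polynomiality from general theorems on convex optimization with function values only. These theorems contain the difficulty of finding a cut, and they do not give the same number of calls. The deterministic reduction of [10, Section 4.3] makes many more, and the method of Lee, Sidford and Vempala [12] is randomized and loses logarithmic factors.

In this paper, we prove the theorem of Fukuda and Uno from three observations.

1. In the interior of the domain, the gradient exists unless two facets with the same outer normal lie in one hyperplane.
2. The exceptional translations lie in rational hyperplanes with bounded coefficients. A suitably shifted grid, however fine, misses all of them.
3. The ellipsoid method still works when its queries are rounded to a fine grid.

Besides standard facts on linear programming, we use only the Brunn–Minkowski inequality and the central-cut ellipsoid method, with the same optional Löwner–John preprocessing as in [9]. No face lattice, triangulation or piecewise-polynomial structure is needed. The number of calls is quadratic in the number $n=d(k-1)$ of variables. It is printed in [9] with $d$ in place of $n$, which amounts to regarding $k$ as fixed; see the end of Section 5.

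The ingredients have known sources. The concavity argument is classical; compare [8]. Differentiating a volume in polar coordinates is a standard technique [11]. Artstein-Avidan and Putterman [2, Section 6] differentiate the intersection volume of two convex bodies whose boundaries meet in a null set, and Lemma 4.1 is a version for $k$ polytopes. The shift is a numerical form of the perturbation of Charnes [6], whose symbolic form is used in [9]. Shrinking the domain toward an optimum and allowing a margin for inexact cuts are standard [3, 10]. Our contribution is to combine these so that the degenerate case never has to be analyzed.

Section 2 fixes the notation and the oracle. Section 3 treats concavity, Section 4 constructs the grid, and Section 5 gives the algorithm and the main theorem.

## 2 Preliminaries

Let $P_1,\dots,P_k$, $k\ge2$, be full dimensional rational convex polytopes in $\mathbb{R}^d$. Each is given by inequalities (an H-polytope) or as a convex hull of points (a V-polytope). Put $n=d(k-1)$. For $h=(h_2,\dots,h_k)\in\mathbb{R}^n$, set $h_1=0$ and
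$$
Q(h)=\bigcap_{i=1}^k(P_i+h_i),\qquad f(h)=\operatorname{vol}(Q(h)),\qquad \Omega=\{h\mid Q(h)\ne\emptyset\}.
$$
We call $f$ the *volume function*. The *oracle* returns $f(h)$ and $\nabla f(h)$ for a rational point $h$. It is required to answer only where $f$ is differentiable.

**Property 2.1**

(1) *$\Omega$ is a full dimensional polytope, and $Q(h)$ has an interior point for every $h\in\operatorname{int}\Omega$.*

(2) *For rational $h$, one can in polynomial time either confirm that $h\in\Omega$ or find $c$ with $c^T(x-h)>0$ for all $x\in\Omega$.*

*Proof.* The set $\Omega$ is the image of $P_1\times\dots\times P_k$ under the surjective linear map $(y_1,\dots,y_k)\mapsto(y_1-y_2,\dots,y_1-y_k)$. Such a map sends the interior of a convex body onto the interior of its image, which gives (1). For either kind of input, $h\in\Omega$ is the feasibility of a system $Ah+Dw\le b$ of polynomial size in the unknown $w$. If it is infeasible, linear programming finds $\lambda\ge0$ with $\lambda^TD=0$ and $\lambda^Tb<\lambda^TAh$. Take $c=-A^T\lambda$. $\square$

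By dominated convergence, $f(h)=\int\prod_i 1_{P_i}(y-h_i)\,dy$ is continuous. Hence it attains a maximum $f_{\max}>0$ at some $h^*\in\Omega$.

As in [9], we allow an affine change of variables. Lengths, balls and grids in $\mathbb{R}^n$ refer to a fixed rational affine coordinate system, in which $\Omega$ contains some ball of radius $r$ and lies in the ball $B(0,R)$. This system and the rational numbers $r,R,\epsilon$ count as part of the input. Any valid choice will do. The algorithmic Löwner–John theorem [10, Section 4.6] supplies one with $R/r=O(n^{3/2})$, in polynomial time and without calling the oracle.

## 3 Concavity of the Intersection Volume

The Brunn–Minkowski inequality [13, Theorem 7.1.1] states that, for nonempty compact convex sets $K,L\subseteq\mathbb{R}^d$ and $0\le t\le1$,
$$
\operatorname{vol}((1-t)K+tL)^{1/d}\ge(1-t)\operatorname{vol}(K)^{1/d}+t\operatorname{vol}(L)^{1/d}.
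$$

**Lemma 3.1** *The function $\varphi=f^{1/d}$ is concave on $\Omega$. Consequently:*

(a) *For $0\le t\le1$, we have $f\ge(1-dt)f_{\max}$ on $(1-t)h^*+t\Omega$.*

(b) *If $f$ is differentiable at $h\in\operatorname{int}\Omega$ and $f(x)>f(h)$, then $\nabla f(h)^T(x-h)>0$.*

*Proof.* Since each $P_i$ is convex, $(1-t)Q(h)+tQ(x)\subseteq Q((1-t)h+tx)$ for $h,x\in\Omega$. The Brunn–Minkowski inequality now gives concavity. On the set in (a), it follows that $f\ge(1-t)^df_{\max}\ge(1-dt)f_{\max}$. In (b) we have $f(h)>0$, so $\nabla\varphi(h)$ exists and is a positive multiple of $\nabla f(h)$. Moreover, $\nabla\varphi(h)^T(x-h)\ge\varphi(x)-\varphi(h)>0$. $\square$

## 4 Avoiding the Nondifferentiable Points

In this section, we locate the points where the gradient may fail to exist, and then give a grid that contains none of them.

Number the facets of all the polytopes by $j=1,\dots,m$. Suppose that facet $j$ belongs to $P_{i(j)}$ and is defined by $a_j^Ty\le b_j$, where $a_j$ is an integer vector with coprime entries. The list is needed only for the analysis. For each pair $j\ne l$ with $a_j=a_l$, we call
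$$
\{h\mid b_j+a_j^Th_{i(j)}=b_l+a_l^Th_{i(l)}\}
$$
a *tie hyperplane*. It is indeed a hyperplane, because distinct facets of one polytope have distinct outer normals, and so $i(j)\ne i(l)$.

**Lemma 4.1** *If $h\in\operatorname{int}\Omega$ lies on no tie hyperplane, then $f$ is differentiable at $h$.*

*Proof.* Choose $z\in\operatorname{int}Q(h)$. The slacks $s_j(x)=b_j+a_j^T(x_{i(j)}-z)$ are positive on a small closed ball $U$ centered at $h$. For $x\in U$ and a unit vector $u\in\mathbb{R}^d$, put
$$
p_j(x)=\frac{a_j}{s_j(x)},\qquad g(x,u)=\max_j\,p_j(x)^Tu .
$$
The ray from $z$ in direction $u$ leaves $Q(x)$ at distance $1/g(x,u)$. In polar coordinates, therefore,
$$
f(x)=\frac1d\int_{S^{d-1}}g(x,u)^{-d}\,du. \tag{1}
$$
The $p_j$ are smooth on $U$, and $g$ is continuous and positive on the compact set $U\times S^{d-1}$. Thus the integrand is Lipschitz in $x$, uniformly in $u$.

The vectors $p_j(h)$ are distinct, since $p_j(h)=p_l(h)$ forces $a_j=a_l$ and $s_j(h)=s_l(h)$, which is a tie. So for almost every $u$, a single index attains the maximum in $g(h,u)$. The same index attains it for all $x$ near $h$, and hence the integrand is differentiable at $h$. By dominated convergence, so is the integral. $\square$

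Let $\mathcal H$ consist of the tie hyperplanes and the hyperplanes spanned by the facets of $\Omega$. For a rational polytope in $\mathbb{R}^\nu$, the encoding lengths needed for a single vertex and for a single facet inequality bound each other within a factor $4\nu^2$ [14, Theorem 10.2]. Hence all vertices and facets of the $P_i$ have polynomial length. The same holds for $\Omega$, whose vertices are images of vertices of $P_1\times\dots\times P_k$. After passing to the chosen coordinates and clearing denominators, every member of $\mathcal H$ thus has an equation
$$
w^Tx=\gamma,\qquad w\in\mathbb Z^n\setminus\{0\},\quad\gamma\in\mathbb Z,\quad\|w\|_\infty<q. \tag{2}
$$
Here $q=2^{\pi(\ell)}$, where $\ell$ is the input size and $\pi$ is a fixed polynomial. In particular, we can write down $q$ without listing $\mathcal H$. For a positive integer $M$, define the *shifted grid*
$$
\Gamma_M=\frac1M\left(\mathbb Z^n+\sigma\right),\qquad\sigma=(q^{-1},q^{-2},\dots,q^{-n}).
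$$

**Lemma 4.2** *Every point of $\Gamma_M\cap\Omega$ is an interior point of $\Omega$ at which $f$ is differentiable.*

*Proof.* By Lemma 4.1, it is enough to show that no point of $\Gamma_M$ satisfies an equation (2). If one did, $w^T\sigma$ would be an integer. Let $w_l$ be the last nonzero entry of $w$. Multiplying $w^T\sigma$ by $q^{l-1}$ shows that $w_l/q$ is an integer, contrary to $0<|w_l|<q$. $\square$

## 5 Ellipsoid Method on the Shifted Grid

We use the central-cut ellipsoid method in the following form.

**Theorem 5.1 (see [10, Theorem 3.2.1 and its proof])** *Let $0<\rho\le R$ be rational. In each round, the ellipsoid method proposes a point $y\in\mathbb Q^n$ and receives a nonzero answer $c\in\mathbb Q^n$. After $O(n^2\log(2nR/\rho))$ rounds, no ball of radius $\rho$ in $B(0,R)$ is contained in all the halfspaces $\{x\mid c^T(x-y)\ge0\}$. The proposed points have length polynomial in $n$ and the lengths of $\rho$ and $R$. The running time is polynomial in these and the lengths of the answers.*

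We first consider relative error.

**Lemma 5.2** *For rational $0<\delta\le1/2$, one can find $h$ with $f(h)\ge(1-\delta)f_{\max}$ by $O(n^2\log(nR/(r\delta)))$ oracle calls.*

*Proof.* Put $\rho=\delta r/(2d)$ and $M=\lceil n/\rho\rceil$, and run the ellipsoid method. When it proposes $y$, round $y$ coordinatewise to a nearest point $h\in\Gamma_M$, so that $\|h-y\|\le\rho$. Then answer as follows.

- If $h\notin\Omega$, answer with the vector $c$ of Property 2.1(2).
- If $h\in\Omega$, call the oracle at $h$, as Lemma 4.2 permits. If $\nabla f(h)=0$, stop, since $h$ is optimal by Lemma 3.1(b). Otherwise answer with $c=\nabla f(h)$.

At the end, output the best point at which the oracle was called. As $d\le n$, the number of rounds is as claimed.

By Lemma 3.1(a) with $t=\delta/d$, there is a ball $B(v,2\rho)\subseteq\Omega$ on which $f\ge(1-\delta)f_{\max}$. Suppose that no call returns a value this large. Then in every round
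$$
c^T(x-h)>0\qquad\text{for all }x\in B(v,2\rho),
$$
by Property 2.1(2) in the first case and Lemma 3.1(b) in the second. For $x\in B(v,\rho)$, we may apply this to $x+h-y$, and obtain $c^T(x-y)>0$. Thus $B(v,\rho)$ lies in all the halfspaces, contradicting Theorem 5.1. $\square$

We can now prove the main theorem. We assume $\epsilon\le f_{\max}$, as otherwise every translation is a solution.

**Theorem 5.3 (Fukuda and Uno [9])** *For $k\ge 2$ full dimensional rational H- or V-polytopes in $\mathbb R^d$ and $0<\epsilon\le f_{\max}$, a deterministic algorithm finds $h$ with $f(h)\ge f_{\max}-\epsilon$ by*
$$
O\!\left(n^2\left(\log\frac{2nR}{r}+\log\frac{f_{\max}}{\epsilon}\right)\right),\qquad n=d(k-1),
$$
*oracle calls, all at points where $f$ is differentiable. The number of calls is polynomial in the input size, and is $O(n^2\log(2nf_{\max}/\epsilon))$ in Löwner–John coordinates. The running time is polynomial in the input size and the lengths of the oracle's answers.*

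*Proof.* Lemma 5.2 with $\delta=1/2$ gives a value $F$ with $F\le f_{\max}\le2F$. Apply the lemma again, with $\delta$ the largest power of two not exceeding $\min\{1/2,\epsilon/(2F)\}$. The error is at most $\delta f_{\max}\le\epsilon$, and $1/\delta\le4f_{\max}/\epsilon$ gives the number of calls. This number is polynomial because $f_{\max}\le\operatorname{vol}(P_1)$. The numbers $\delta,\rho,M,q$, and hence all queries, have polynomial length. Each round adds to the ellipsoid method only a rounding, linear programming and at most one oracle call. $\square$

Let us compare the count with that of [9, Theorem 5.1], which is printed as $O(d^2\log(Rf_{\max}/(r\epsilon)))$. It is derived there from the iteration bound of the ellipsoid method, whose squared factor is the number of variables. That number is $n=d(k-1)$, so the printed constant depends on $k$. Neither that argument nor ours gives a bound independent of $k$ in general.

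The radii in [9] come from the Löwner–John theorem, with $\log(R/r)$ of order $\log n$, and this absorbs our term $\log 2n$. The term can also be removed for arbitrary radii. The proof of Lemma 5.2 uses nothing about how the points $y$ are chosen, and Vaidya's method [15] excludes a ball of radius $\rho$, in the sense of Theorem 5.1, after $O(n\log(2nR/\rho))$ rounds. Substituting it gives the following.

**Corollary 5.4** *Under the assumptions of Theorem 5.3, put $\Lambda=\log(2Rf_{\max}/(r\epsilon))$. Then $O(n(\log 2n+\Lambda))$ oracle calls suffice. This is always $O(n^2\Lambda)$, and it is $O(d^2\Lambda)$ when $k$ is fixed or $k\log(dk)=O(d)$.*

## 6 Conclusion

We have shown that the oracle polynomial bound for the intersection maximization problem of convex polytopes needs little information about the volume function. It is enough that its $d$th root is concave, and that it is differentiable away from rational hyperplanes with bounded coefficients. Rounding to a shifted grid then keeps the algorithm off those hyperplanes, even when there are exponentially many.

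The piecewise-polynomial description in [9] and the algorithms there for non-convex polytopes are separate results, which we have neither used nor reproved. We do not know whether a polynomial time algorithm can manage with a number of oracle calls that is independent of $k$, polynomial in $d$ and logarithmic in $f_{\max}/\epsilon$.
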